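\documentclass[runningheads]{llncs}

\usepackage{amsmath,amsfonts}
\usepackage{enumerate}
\usepackage[noend,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\SegCoreset}{\textsc{Seg-Coreset}}
\newcommand{\Coreset}{\textsc{Coreset}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\lip}{\mathrm{lip}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\eps}{\varepsilon}
\newcommand{\REAL}{\mathbb{R}}

\title{A short proof of the coreset theorem for $k$-mean clustering of segments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the coreset theorem for segments}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider fitting $k$ weighted centers to segments in $\REAL^d$, where a
segment pays the integral of an $r$-log-Lipschitz function of the weighted
distance to the nearest center. Denisov, Dolev, Feldman and Segal showed that
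$O(k)^{r+2}/\eps$ evenly spaced points on a segment preserve this loss up to a
factor of $1\pm\eps$ for all centers, and deduced small linear-time coresets for
$n$ segments. We prove their main theorem from first principles with two
one-paragraph lemmas. Both rest on the same fact: the points that one center
serves at less than a given cost form an interval. The proof also shows that
$\lceil(4k)^{r+1}/\eps\rceil+1$ points are enough. A separate argument shows that
this size is optimal, up to a factor depending only on $r$, for every $r>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A segment contains a continuum of points, so its clustering cost is an integral,
while clustering algorithms expect finitely many points. Denisov, Dolev, Feldman
and Segal~\cite{DDFS} bridge this gap by replacing each segment with a uniform
grid. Their main result \cite[Theorem~2]{DDFS} says that the relative error of
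this replacement is small for all centers at once, with a grid size that depends
on neither the segment nor the dimension. Their proof, the only one we know of,
passes through three propositions and five lemmas. This paper gives a one-page
proof that relies on no earlier result and yields a better bound.

\subsection{Segment clustering}
We begin with the basic form of the problem.

\begin{definition}\label{def:segment}
A \emph{segment} is an affine map $\ell:[0,1]\to\REAL^d$, that is,
$\ell(x)=u+xv$ with $u,v\in\REAL^d$. We write $\|\cdot\|$ for the Euclidean norm.
\end{definition}

\begin{problem}[Segment clustering]\label{prob}
Given a set $L$ of $n$ segments and weights $w_1,\dots,w_k\ge0$, find centers
$c_1,\dots,c_k\in\REAL^d$ that minimize
\[
\sum_{\ell\in L}\int_0^1\min_{1\le j\le k}w_j\|\ell(x)-c_j\|\,dx .
\]
\end{problem}
Section~\ref{sec:defs} allows a function of the weighted distance, such as its
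square or its truncation at a threshold.

\subsection{Coresets}
A coreset for $L$ is a finite weighted point set whose cost is within a factor of
$1\pm\eps$ of the cost of $L$, whichever $k$ centers and weights are chosen.

\textbf{Coreset for points.}
Har-Peled~\cite{HP} gave upper and lower bounds for finite sets on a line, and
treated weighted centers there. Feldman and Schulman~\cite{FS} handled weighted
centers in higher dimension.

\textbf{Coreset for segments.}
The construction of~\cite{DDFS} puts a grid on every segment and passes the union
to the algorithm of~\cite{FS}. The new difficulty therefore lies in the case of
one segment. Coresets for lines~\cite{MF} and for segments under the Hausdorff
distance~\cite{CG} concern objectives that involve no integral.

\subsection{Novelty}
Our contribution is the analysis; the algorithms are those of~\cite{DDFS}. Let
$f(x)$ be the cost of the point $\ell(x)$. As in~\cite{DDFS}, which builds
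on~\cite{RVFFR}, we bound $\sup f$ in terms of $\int f$, and the error of the
grid in terms of $\sup f$. We obtain both bounds from the observation that
$\{f<s\}$ is a union of $k$ intervals, one for each center.

\textbf{Sensitivity.}
A bound on $\sup f/\int f$ is a sensitivity bound in the sense of~\cite{LS}.
In~\cite{DDFS} it is obtained by discretizing, keeping the largest cluster,
projecting its center onto the line, estimating power sums in several cases, and
passing to a limit. We argue directly: a center that is cheap on an interval of
length $1/(2k)$ is fairly cheap on the whole segment, by linear extrapolation.
Hence half of the segment is expensive. This is the degree-one case of the idea
behind Remez's inequality~\cite{Remez}. Using half of the segment rather than one
cluster saves a factor of $k$.

\textbf{Riemann sums.}
A grid of spacing $1/N$ measures every interval to within $1/N$, and we integrate
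this fact over the level $s$. This is Koksma's inequality~\cite{Koksma} in
level-set form; see~\cite{Harman,PS} for that point of view. It replaces both the
bucketing argument of~\cite{DDFS} and the count of the monotone pieces of $f$.
That count is argued in~\cite{DDFS} from convexity of weighted Voronoi cells,
which can fail: for centers $0,1\in\REAL$ with weights $1,2$, the cell of $0$ is
$(-\infty,2/3]\cup[2,\infty)$. Our proof does not use Voronoi cells.

\subsection*{Paper structure}
Section~\ref{sec:results} states the algorithms and theorems. The complete proof
of the main theorem is in Sections~\ref{sec:sen}--\ref{sec:alg1} of the appendix.
Section~\ref{sec:alg2} deduces the result for $n$ segments.
Section~\ref{sec:lower} proves a matching lower bound, on which the preceding
proofs do not depend.

\section{Theoretical Results}\label{sec:results}

\subsection{Notation and Definitions}\label{sec:defs}
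\textbf{Notations.}
Let $k,d\ge1$ be integers. A \emph{weighted set} $(P,w)$ consists of finitely
many points of $\REAL^d$ with non-negative weights. Samples and their unions are
counted with multiplicity, since segments may intersect or be degenerate. The
total length of a finite union of intervals $U$ is $\len(U)$.

\begin{definition}\label{def:lip}
For $r\ge0$, a function $h:[0,\infty)\to[0,\infty)$ is \emph{$r$-log-Lipschitz}
if it is non-decreasing and $h(\lambda x)\le\lambda^rh(x)$ whenever $\lambda\ge1$
and $x\ge0$.
\end{definition}

We fix $r\ge0$ and an $r$-log-Lipschitz function $\lip$. It need not be
continuous or vanish at $0$.\footnote{This is how $\lip$ is introduced
in~\cite{DDFS} and used in the proofs there. Read literally,
\cite[Definition~4]{DDFS} also admits $h(|x-a|)$ with $h$ $r$-log-Lipschitz. For
$a\le0$ this is again $r$-log-Lipschitz on $[0,\infty)$, so it is covered here.
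For $a>0$ the theorem can fail; see Remark~\ref{rem:shift}.}

\begin{definition}[Loss function]\label{def:loss}
A \emph{query} is a weighted set $Q=(C,w)$ of $k$ centers. For a point $p$, a
segment $\ell$ and a finite set $L$ of segments, put
\begin{gather*}
D(Q,p):=\min_{c\in C}\lip\big(w(c)\|p-c\|\big),\\
\loss(Q,\ell):=\int_0^1D\big(Q,\ell(x)\big)\,dx,\qquad
\loss(Q,L):=\sum_{\ell\in L}\loss(Q,\ell).
\end{gather*}
\end{definition}

\begin{definition}[$(\eps,k)$-coreset]\label{def:coreset}
An \emph{$(\eps,k)$-coreset} for $L$ is a weighted set $(S,\mu)$ such that all
queries $Q$ satisfy
\[
\Big|\loss(Q,L)-\sum_{p\in S}\mu(p)D(Q,p)\Big|\le\eps\cdot\loss(Q,L).
\]
A coreset for a segment $\ell$ is a coreset for $\{\ell\}$.
\end{definition}

The algorithm for $n$ segments calls the following subroutine, which plays no
part in the main theorem. Let $t\ge1$ bound the time needed to evaluate $\lip$,
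and count an operation on vectors in $\REAL^d$ as one step. Let $d^*$ be the least
positive integer such that the sets $\{p: D(Q,p)\le s\}$, over all $Q$ and
$s\ge0$, cut at most $|S|^{d^*}$ subsets out of any finite $S$ with $|S|\ge2$. For
a suitable $k'\in(k+1)^{O(k)}$, abbreviate
\begin{align*}
\sigma(n)&:=\frac{k'\log^2n}{\eps^2}\Big(d^*+\log\frac1\delta\Big),\\
\tau(n)&:=ntk'+tk'\log(n)\log^2\Big(\frac{\log n}{\delta}\Big)+\sigma(n)\log n .
\end{align*}

\begin{theorem}[{\cite[Theorem~5.1]{FS}, in the form of
\cite[Theorem~1]{DDFS}}]\label{thm:FS}
Given $n$ points $P$ in $\REAL^d$ and $\eps,\delta\in(0,1/10)$, the algorithm
$\textsc{Core-set}(P,k,\eps,\delta)$ returns in time $O(\tau(n))$ a weighted set
$(S,\mu)$ of size $O(\sigma(n))$. With probability at least $1-\delta$, all
queries $Q$ satisfy
\[
\Big|\sum_{p\in P}D(Q,p)-\sum_{p\in S}\mu(p)D(Q,p)\Big|
\le\eps\sum_{p\in P}D(Q,p).
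\]
\end{theorem}

\subsection{Algorithms}
\subsubsection{Algorithm~\ref{alg:seg}.}
The first algorithm of~\cite{DDFS} replaces one segment by a grid.

\begin{algorithm}[h]
\caption{$\SegCoreset(\ell,k,\eps)$, from~\cite{DDFS}; see
Theorem~\ref{thm:main}.\label{alg:seg}}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A segment $\ell$, an integer $k\ge1$, and $\eps\in(0,1/10]$.}
\Output{An $(\eps,k)$-coreset for $\ell$.}
$N:=\lceil4k(20k)^{r+1}/\eps\rceil$

$S:=\{\ell(i/N): i=0,\dots,N\}$, with $\mu(p):=1/N$ for each $p\in S$

\Return $(S,\mu)$
\end{algorithm}

The first assertion below is the main theorem of~\cite{DDFS}, and the second
strengthens it. The proof is completed in Section~\ref{sec:alg1}.

\begin{theorem}\label{thm:main}
For every segment $\ell$ and every $\eps\in(0,1/10]$, the output of
$\SegCoreset(\ell,k,\eps)$ is an $(\eps,k)$-coreset for $\ell$. The same holds if
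Line~1 uses any integer $N\ge(4k)^{r+1}/\eps$.
\end{theorem}

\subsubsection{Algorithm~\ref{alg:all}.}
The second algorithm of~\cite{DDFS} compresses the union of the grids. All grid
points have the same weight, so the union can be treated as unweighted and
rescaled afterwards.

\begin{algorithm}[h]
\caption{$\Coreset(L,k,\eps,\delta)$, from~\cite{DDFS}; see
Theorem~\ref{thm:all}.\label{alg:all}}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A finite set $L$ of segments, an integer $k\ge1$, and
$\eps,\delta\in(0,1/10]$.}
\Output{With probability at least $1-\delta$, an $(\eps,k)$-coreset for $L$.}
$P':=$ the union over $\ell\in L$ of the points of $\SegCoreset(\ell,k,\eps/2)$

$(P,\mu'):=\textsc{Core-set}(P',k,\eps/4,\delta)$

$N:=\lceil8k(20k)^{r+1}/\eps\rceil$

\Return $(P,\mu'/N)$
\end{algorithm}

Its guarantee is \cite[Theorem~3]{DDFS}, which we recover in
Section~\ref{sec:alg2}.

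\begin{theorem}\label{thm:all}
Let $L$ consist of $n$ segments, let $\eps,\delta\in(0,1/10]$, and put
$m:=8kn(20k)^{r+1}/\eps$. The output $(P,\mu)$ of $\Coreset(L,k,\eps,\delta)$
\begin{enumerate}[(i)]
\item is an $(\eps,k)$-coreset for $L$ with probability at least $1-\delta$,
\item has size $O(\sigma(m))$, and
\item is computed in time $O(\tau(m))$.
\end{enumerate}
\end{theorem}

\subsubsection{Optimality.}
No other choice of points and weights beats the order of magnitude in
Theorem~\ref{thm:main}. This is proved in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
Let $r>0$ and $\lip(x)=x^r$. There are $\gamma,\eps_0>0$, depending only on $r$,
such that for $k\ge3$ and $\eps\in(0,\eps_0]$, every $(\eps,k)$-coreset for a
non-constant segment has at least $\gamma k^{r+1}/\eps$ points.
\end{theorem}

\subsection*{Conclusion and future work}
The reduction from segments to points needs only the interval structure of the
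level sets of the cost. For fixed $r>0$, this gives the optimal size
$\Theta(k^{r+1}/\eps)$ for one segment. We have not determined the optimal size
for $n$ segments, nor revisited the extension to convex sets in the appendix
of~\cite{DDFS}.

\begin{thebibliography}{11}
\bibitem{CG} Cabello, S., Giannopoulos, P.: On $k$-means for segments and
polylines. In: ESA 2023, pp. 28:1--28:14 (2023)

\bibitem{DDFS} Denisov, D., Dolev, S., Feldman, D., Segal, M.: Linear time small
coresets for $k$-mean clustering of segments with applications. In: WALCOM 2026.
arXiv:2511.12564

\bibitem{FS} Feldman, D., Schulman, L.J.: Data reduction for weighted and
outlier-resistant clustering. In: SODA (2012)

\bibitem{HP} Har-Peled, S.: Coresets for discrete integration and clustering.
In: FSTTCS (2006)

\bibitem{Harman} Harman, G.: Variations on the Koksma--Hlawka inequality. Unif.
Distrib. Theory \textbf{5} (2010)

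\bibitem{Koksma} Koksma, J.F.: Een algemeene stelling uit de theorie der
gelijkmatige verdeeling modulo 1. Mathematica B (Zutphen) \textbf{11} (1942/43)

\bibitem{LS} Langberg, M., Schulman, L.J.: Universal $\eps$-approximators for
integrals. In: SODA (2010)

\bibitem{MF} Marom, Y., Feldman, D.: $k$-means clustering of lines for big data.
In: NeurIPS (2019)

\bibitem{PS} Pausinger, F., Svane, A.M.: A Koksma--Hlawka inequality for general
discrepancy systems. J. Complexity \textbf{31}(6), 773--797 (2015)

\bibitem{Remez} Remez, E.J.: Sur une propri\'et\'e des polyn\^omes de
Tchebycheff. Comm. Inst. Sci. Kharkow \textbf{13} (1936)

\bibitem{RVFFR} Rosman, G., Volkov, M., Feldman, D., Fisher III, J.W., Rus, D.:
Coresets for $k$-segmentation of streaming data. In: NIPS (2014)
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Bounding the sensitivity}\label{sec:sen}
In Sections~\ref{sec:sen}--\ref{sec:alg1} we fix a segment $\ell$ and a query
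$Q=(C,w)$. For $c\in C$ and $x\in[0,1]$, put
\[
f_c(x):=\lip\big(w(c)\|\ell(x)-c\|\big),\qquad
f(x):=\min_{c\in C}f_c(x)=D\big(Q,\ell(x)\big).
\]
The norm is convex and $\lip$ is non-decreasing, so
$f_c(x)\le\max\{f_c(a),f_c(b)\}$ whenever $a\le x\le b$. Thus $M:=\sup f$ is
finite, and for every $s$ the set
\[
I_c(s):=\{x\in[0,1]: f_c(x)<s\}
\]
is an interval, possibly empty or a single point. Consequently
\begin{equation}\label{eq:level}
U(s):=\{x\in[0,1]: f(x)\ge s\}=[0,1]\setminus\bigcup_{c\in C}I_c(s)
\end{equation}
is a disjoint union of at most $k+1$ intervals. In particular, $f$ is measurable.

\begin{lemma}\label{lem:sen}
$\displaystyle M\le2(4k)^r\int_0^1f(x)\,dx$.
\end{lemma}
\begin{proof}
Fix $y\in[0,1]$ and put $s:=f(y)/(4k)^r$. Suppose that some $I_c(s)$ is longer
than $1/(2k)$, so that it contains points $a,b$ with $b-a=1/(2k)$. Since $\ell$
is affine,
\[
\ell(y)-c=\frac{b-y}{b-a}\big(\ell(a)-c\big)+\frac{y-a}{b-a}\big(\ell(b)-c\big).
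\]
Both coefficients are at most $2k$ in absolute value, so
$\|\ell(y)-c\|\le4k\max\{\|\ell(a)-c\|,\|\ell(b)-c\|\}$. Hence
\[
f(y)\le f_c(y)\le(4k)^r\max\{f_c(a),f_c(b)\}<(4k)^rs=f(y),
\]
where the second inequality is by Definition~\ref{def:lip} and the third holds
because $a,b\in I_c(s)$. This contradiction shows that each of the $k$ intervals
$I_c(s)$ has length at most $1/(2k)$. By~\eqref{eq:level}, $\len(U(s))\ge1/2$, so
$\int_0^1f\ge s/2=f(y)/(2(4k)^r)$. Take the supremum over $y$. \qed
\end{proof}

\section{The error of the deterministic construction}\label{sec:grid}
We now compare the grid with the integral, one level at a time.

\begin{lemma}\label{lem:grid}
For every integer $N\ge1$,
\[
\bigg|\frac1N\sum_{i=0}^Nf(i/N)-\int_0^1f(x)\,dx\bigg|\le\frac{(k+1)M}{N}.
\]
\end{lemma}
\begin{proof}
For $U\subseteq[0,1]$, let $\nu(U)$ be $1/N$ times the number of points $i/N$ in
$U$. Every interval $J\subseteq[0,1]$ has $|\nu(J)-\len(J)|\le1/N$, and therefore
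$|\nu(U(s))-\len(U(s))|\le(k+1)/N$ for all $s$. Summing and integrating the
identity $f(x)=\int_0^M\mathbf{1}[x\in U(s)]\,ds$ over $x$ gives
\[
\frac1N\sum_{i=0}^Nf(i/N)-\int_0^1f(x)\,dx
=\int_0^M\Big(\nu\big(U(s)\big)-\len\big(U(s)\big)\Big)\,ds,
\]
and the bound follows. \qed
\end{proof}

\section{Analysis of Algorithm~\ref{alg:seg}}\label{sec:alg1}
\begin{proof}[of Theorem~\ref{thm:main}]
Let $(S,\mu)$ be the output. For every query $Q$,
\[
\Big|\sum_{p\in S}\mu(p)D(Q,p)-\loss(Q,\ell)\Big|
\le\frac{(k+1)M}{N}
\le\frac{(4k)^{r+1}}{N}\,\loss(Q,\ell),
\]
where the first inequality is Lemma~\ref{lem:grid}, and the second is by
Lemma~\ref{lem:sen} and $2(k+1)\le4k$. The right side is at most
$\eps\cdot\loss(Q,\ell)$ whenever $N\ge(4k)^{r+1}/\eps$. The value of $N$ in
Line~1 satisfies this condition. \qed
\end{proof}

\section{Analysis of Algorithm~\ref{alg:all}}\label{sec:alg2}
What remains is the usual composition of two approximations, as in~\cite{DDFS}.

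\begin{proof}[of Theorem~\ref{thm:all}]
We have $|P'|=n(N+1)\le m+2n\le2m$. So Line~1 takes $O(m)$ steps, and
Claims~(ii) and~(iii) follow from Theorem~\ref{thm:FS}. For a query $Q$, put
\[
X:=\loss(Q,L),\qquad Y:=\frac1N\sum_{p\in P'}D(Q,p),\qquad
Z:=\sum_{p\in P}\mu(p)D(Q,p).
\]
Summing Theorem~\ref{thm:main} over $L$ gives $|Y-X|\le\eps X/2$. By
Theorem~\ref{thm:FS}, with probability at least $1-\delta$ we have
$|Z-Y|\le\eps Y/4$ for all $Q$. Since $Y\le2X$, this yields $|Z-X|\le\eps X$,
which is Claim~(i). \qed
\end{proof}

\section{A matching lower bound}\label{sec:lower}
We use two thirds of the centers to concentrate the loss in a narrow window. The
other centers then erase coreset points in that window without changing the
integral, so those points must be light.

\begin{proof}[of Theorem~\ref{thm:lower}]
After a similarity transformation, $\ell(x)=xe_1$. Let $(S,\mu)$ be an
$(\eps,k)$-coreset, with repeated points merged. Its guarantee extends to fewer
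than $k$ centers, since adding distant centers of weight $1$ changes neither
cost. Write $p_1$ for the first coordinate of $p$, and $\mu(T)$ for the total
weight of $T\subseteq S$. Put
\[
q:=r+1,\qquad h:=\lfloor k/3\rfloor\ge k/5,\qquad \eta:=h^{-r},\qquad
A:=2(1+q^q).
\]

\textbf{Total weight.}
Let $S_0:=\{p\in S: 0\le p_1\le1\}$. One center $Re_1$ of weight $1/R$, with
$R\to\infty$, shows that $\mu(S)\ge1-\eps$. One center $e_1/2$ of weight $2$ has
loss $1/q$ and charges at least $1$ to each point of $S\setminus S_0$. Hence
\begin{equation}\label{eq:total}
\mu(S_0)\ge1-\eps-(1+\eps)/q\ge r/q-2\eps .
\end{equation}

\textbf{Concentrating the loss.}
Put $a_j:=\eta+(j/h)^q$ for $0\le j\le h$. For $z\in[0,1]$, let $Q_z$ consist of
the $2h$ centers $(z\pm a_j)e_1$ with weights $1/a_j$, where $1\le j\le h$. By the
mean value theorem,
\[
a_j-a_{j-1}\le qj^r/h^q\le qa_j/j .
\]
So $\ell(x)$ costs at most $(q/j)^r$ if $a_{j-1}\le|x-z|\le a_j$. It costs at most
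$1$ if $|x-z|\le a_0$. Since $a_h>1$, these cases cover $[0,1]$, and
\[
\loss(Q_z,\ell)\le2\eta+2\sum_{j=1}^h\frac{qj^r}{h^q}\Big(\frac qj\Big)^r=A\eta .
\]
On the other hand, $a_j\ge\eta$ implies that $D(Q_z,p)\ge2^{-r}$ for every $p$ in
the window $W_z:=\{p:|p_1-z|\le\eta/2\}$.

\textbf{Erasing points.}
Let $T\subseteq S\cap W_z$ with $|T|\le h$. Add the points of $T$ to $Q_z$ as
centers of weight $R$, for a total of at most $k$ centers, and let $R\to\infty$.
The points of $T$ now cost $0$, and the cost of any other point $p$ tends to
$D(Q_z,p)$. By dominated convergence, the loss tends to $\loss(Q_z,\ell)$. Thus
\[
\sum_{p\in S\setminus T}\mu(p)D(Q_z,p)\ge(1-\eps)\,\loss(Q_z,\ell),
\]
while the same sum over all of $S$ is at most $(1+\eps)\,\loss(Q_z,\ell)$.
Subtracting gives $2^{-r}\mu(T)\le2\eps A\eta$, that is, $\mu(T)\le2^qA\eps\eta$.

\textbf{Counting.}
The set $S_0$ is covered by $\lceil1/\eta\rceil\le2/\eta$ windows, so it splits
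into at most $2/\eta+|S|/h$ such sets $T$. By~\eqref{eq:total},
\[
r/q-2\eps\le2^qA\eps\,\big(2+|S|/h^q\big).
\]
For $\eps\le\eps_0:=r/\big(4q(1+2^qA)\big)$, this gives
$|S|\ge rh^q/(2^{q+1}qA\eps)$. The theorem follows from $h\ge k/5$. \qed
\end{proof}

\begin{remark}\label{rem:shift}
Theorem~\ref{thm:main} fails for the non-monotone function $\lip(x)=|x-1|^r$ when
$r>1$. Let $\ell(x)=(x,0)$ in $\REAL^2$. Given distinct $b_1,\dots,b_k\in\REAL$
and $w_1,\dots,w_k>0$, take the centers $(b_j,R/w_j)$ with weights $w_j/R$. The
cost of $\ell(x)$ for the $j$th center, multiplied by $(2R^2)^r$, is
\[
(2R^2)^r\Big(\sqrt{1+w_j^2(x-b_j)^2/R^2}-1\Big)^r .
\]
As $R\to\infty$, this tends to $(w_j|x-b_j|)^{2r}$ uniformly on $[0,1]$. A grid
that is an $(\eps,k)$-coreset for $\lip$ is therefore also one for
$[0,1]\subset\REAL$ under the function $x^{2r}$. For small $\eps$,
Theorem~\ref{thm:lower} then forces $\Omega(k^{2r+1}/\eps)$ points. When $k$ is
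large, this exceeds the $O(k^{r+2}/\eps)$ points of Algorithm~\ref{alg:seg}.
\end{remark}

\end{document}
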